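# One Replacement Argument for Approval-based Budgeting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Faliszewski and Talmon's computational and axiomatic classification of nine approval-based budgeting methods, with two entries corrected. Discount, Splitting, and Merging Monotonicity are all decided by one necessary and sufficient inequality, and one scenario refutes Limit Monotonicity for all nine methods. Costs are positive, and ties are either left unresolved or broken by a fixed order in which new items take the place of the earliest item they replace.

## 1 Introduction

In participatory budgeting, residents vote on projects, and a budgeting method chooses which projects to fund within a spending limit. Whoever proposes a project can also lower its price, divide it into parts, or bundle it with others. It is therefore useful to know when such a change can turn a funded project into a rejected one.

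Faliszewski and Talmon [3] studied this question for nine methods. Their main theoretical result is a classification (their Table 1), which records the complexity of each method and its behavior under five axioms. Their proofs proceed axiom by axiom, and within each axiom by groups of methods.

Most of this case analysis can be avoided. Discounting, splitting, and merging all replace a set $X$ of items having common supporters by a set $Y$ that has the same supporters and costs no more. Each method assigns a simple *weight* $w$ to such sets. We show that the replacement is always safe exactly when $w(Y)\ge w(X)$.

Our contributions are: (1) this criterion, whose single proof settles 27 entries of the classification, both positive and negative; (2) one three-item scenario that settles the nine entries for Limit Monotonicity, in place of four constructions; and (3) as a result, a short proof of the whole classification, under the conventions of Section 2 and also under the fixed-order tie-breaking of Remark 2. The only external facts used are the NP-hardness of Vertex Cover and of Subset Sum.

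The table in [3] cannot be proved exactly as printed, because two of its methods coincide while their columns differ. We prove 52 of its 54 entries as printed, and the negations of the other two (see Remark 1).

### 1.1 Related Work

Baumeister, Boes, and Seeger [1] revisited the nine methods with ties left unresolved, and observed that two of them coincide. Flanigan et al. [4] prove Discount Monotonicity for five rules, including the proportional greedy rule with cost satisfaction, and point out the error in that entry of [3]. We claim no novelty for the corrected entries. Rey, Schmidt, and Maly [8, Section 6.2] survey the axioms.

Our argument builds on familiar steps. Exchanging items in an optimal budget, following a greedy run until it selects the modified item, and adding a rival item that uses the entire limit all occur in individual cases in [3]. Skowron et al. [9] use the last two steps for cumulative ballots, and Flanigan et al. [4] couple runs of proportional rules in a similar way. What we add is the common operation and the weight, which make each step necessary only once and give an exact criterion. We do not know of an earlier statement of this criterion, although we have not been able to consult the proofs of [1].

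The algorithmic part is standard and is included for completeness. It combines Bellman's dynamic program for Knapsack [2] with dynamic programming over subsets for Set Cover [5]. Gupta, Jain, and Seetharaman [7] give related algorithms for more general utilities.

## 2 Budgeting Methods

### 2.1 Budgeting Scenarios

A *scenario* $E=(A,V,c,\ell)$ has a set $A$ of $m$ items with positive integer costs $c(a)$, a set $V$ of $n$ voters, and an integer limit $\ell\ge0$. Voter $v$ approves a set $A_v\subseteq A$ and is a *supporter* of its items. A *budget* $B\subseteq A$ is *feasible* if $c(B)=\sum_{a\in B}c(a)\le\ell$. We write $N(B)$ for the set of voters who support at least one item of $B$.

### 2.2 Satisfaction Functions

Voter $v$ obtains satisfaction $f(A_v\cap B)$ from $B$, where $f$ is one of
$$\mathrm{card}(Z)=|Z|,\qquad \mathrm{cov}(Z)=\mathbf 1_{Z\neq\emptyset},\qquad \mathrm{cost}(Z)=c(Z).$$
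In [3] these are written $|B_v|$, $\mathbf 1_{|B_v|>0}$, and $c(B_v)$. The total satisfaction is $u(B)=\sum_{v\in V}f(A_v\cap B)$.

### 2.3 Using Satisfaction Functions

Each rule starts from the empty budget and makes *moves*. A move adds a set of new items to the current budget $C$ and must keep it feasible. The rule always makes a move of highest *score*.

1. The **Max rule** $\mathcal R^m_f$ makes just one move. It may add any feasible set $M$, with score $u(M)$.
2. The **Greedy rule** $\mathcal R^g_f$ adds single items until none fits. Adding $a$ has score $u(C\cup\{a\})-u(C)$.
3. The **Proportional greedy rule** $\mathcal R^p_f$ does the same, with this score divided by $c(a)$.

Ties, which [3] leaves aside, may allow several runs. A budget *wins* if some run produces it. Remark 2 treats fixed-order tie-breaking, and the axioms are defined in Section 4.

**Theorem 1.** *With these conventions, the nine rules have the properties in Table 1.*

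| | $\mathcal R^m_{\rm card}$ | $\mathcal R^g_{\rm card}$ | $\mathcal R^p_{\rm card}$ | $\mathcal R^m_{\rm cov}$ | $\mathcal R^g_{\rm cov}$ | $\mathcal R^p_{\rm cov}$ | $\mathcal R^m_{\rm cost}$ | $\mathcal R^g_{\rm cost}$ | $\mathcal R^p_{\rm cost}$ |
|---|---|---|---|---|---|---|---|---|---|
| Complexity | P | P | P | NP-h | P | P | weakly NP-h | P | P |
| Budget Mono. | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |
| Limit Mono. | ✗ | ✗ | ✗ | ✗ | ✗ | ✗ | ✗ | ✗ | ✗ |
| Discount Mono. | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✗ | ✗ | ✓† |
| Splitting Mono. | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ | ✗ | ✓ |
| Merging Mono. | ✗ | ✓† | ✗ | ✓ | ✓ | ✗ | ✓ | ✓ | ✓ |

*Table 1. The classification. The entries marked † are printed as failures in [3].*

The theorem follows from Propositions 1–3, Observation 1, and Corollary 1.

**Remark 1.** Both $\mathcal R^g_{\rm card}$ and $\mathcal R^p_{\rm cost}$ score an item by its number of supporters, so they are the same rule [1]. The discount and merging counterexamples of [3] do not apply to it. In the first, the discounted item keeps its score. In the second, the merged item has the most supporters and is selected first.

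## 3 Budgeting Algorithms

The six greedy rules make at most $m$ moves, each found in polynomial time. One algorithm handles the three Max rules.

**Proposition 1.** *A winning budget can be found in polynomial time for $\mathcal R^m_{\rm card}$, in pseudopolynomial time for $\mathcal R^m_{\rm cost}$, and in time $2^n$ times a polynomial for $\mathcal R^m_{\rm cov}$.*

*Proof.* Let the *state* of $B$ be $u(B)$ for card and cost, and $N(B)$ for cov. Start with a list containing only $\emptyset$. For each item $a$ in turn, add every feasible $B\cup\{a\}$ with $B$ in the list, and then keep only one cheapest budget of each state.

For $a\notin B$, the state of $B\cup\{a\}$ depends only on $a$ and the state of $B$. By induction, for every feasible set of processed items, the list holds a budget with the same state and no greater cost. The state determines $u$, so the final list contains an optimal budget. There are at most $nm+1$ states for card, $n\ell+1$ for cost, and $2^n$ for cov. ∎

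**Proposition 2.** *Deciding whether some feasible budget has total satisfaction at least a given bound is NP-hard for cov, and weakly NP-hard for cost.*

*Proof.* It is NP-hard to decide whether at most $k$ vertices cover all edges of a graph [6]. Take the vertices as unit-cost items, let each edge be a voter approving its endpoints, and put $\ell=k$. Under cov, satisfaction $n$ is attainable exactly when such a cover exists.

It is NP-hard to decide whether some of a list of positive integers, given in binary, sum to $k$ [6]. Take them as costs, let one voter approve everything, and put $\ell=k$. Under cost, satisfaction $k$ is attainable exactly when the answer is yes. ∎

## 4 Budgeting Axioms

All five axioms come from [3].

**Definition 1 (Budget Monotonicity).** Every feasible superset of a winning budget wins.

**Observation 1.** *All nine rules satisfy Budget Monotonicity.*

*Proof.* Adding items never decreases $u$, which settles the Max rules. Under the other rules, a winning budget has no feasible proper superset. ∎

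**Definition 2 (Limit Monotonicity).** If no item costs exactly $\ell+1$, then every item of a winning budget at limit $\ell$ belongs to some winning budget at limit $\ell+1$.

**Proposition 3.** *All nine rules fail Limit Monotonicity.*

*Proof.* Take items $a,b,d$ with costs $2,2,1$, supported by disjoint groups of $4,3,1$ voters. Then $u$ is additive, with item values $(4,3,1)$ for card and cov, and $(8,6,1)$ for cost. The values per unit of cost are $(2,\tfrac32,1)$ and $(4,3,1)$. All these lists are strictly decreasing. Hence every rule has the unique winner $\{a,d\}$ at limit $3$, and the unique winner $\{a,b\}$ at limit $4$. No item costs $4$, yet $d$ is dropped. ∎

We treat the remaining axioms together. A *block* is a nonempty set of items that all have the same supporters. To *replace* a block $X$ by $Y$, delete $X$ and insert a block $Y$ of new items with those same supporters, leaving everything else unchanged.

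Fix nonempty sets $X$ and $Y$, together with their items' costs. Call the replacement $X\to Y$ *safe* for a rule if, in every scenario where $X$ is a block contained in a winning budget, some winning budget after the replacement meets $Y$.

**Definition 3 (Discount, Splitting, and Merging Monotonicity).** Each axiom requires all replacements of the corresponding kind to be safe:

- *Discount:* $|X|=|Y|=1$ and $c(Y)=c(X)-1$.
- *Splitting:* $|X|=1$ and $c(Y)=c(X)$.
- *Merging:* $|Y|=1$ and $c(Y)=c(X)$.

If $Z$ is a block with supporter set $S$, and $D$ is disjoint from $Z$, then
$$u(D\cup Z)-u(D)=\lambda(D)\,f(Z),\tag{1}$$
where $\lambda(D)=|S|$ for card and cost, and $\lambda(D)=|S\setminus N(D)|$ for cov. Thus the voters contribute only a nonnegative factor, which is the same for the old block and the new one.

Define the *weight* $w(Z)>0$ to be the best score of a first move inside $Z$ when $Z$ is affordable and has one supporter. For Max, Greedy, and Proportional greedy rules, respectively, it equals
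$$f(Z),\qquad \max_{z\in Z}f(\{z\}),\qquad \max_{z\in Z}\frac{f(\{z\})}{c(z)}.$$

**Proposition 4.** *For each of the nine rules, a replacement $X\to Y$ with $c(Y)\le c(X)$ is safe if and only if $w(Y)\ge w(X)$.*

*Proof.* Suppose that $w(Y)\ge w(X)$. Take a run that produces a budget $B\supseteq X$. Let $M$ be its first move that meets $X$, and let $C$ be the budget just before that move. By (1), the new scenario has a move $M'$ from $C$ that meets $Y$ and scores at least as much as $M$:

- For a Max rule, put $D=B\setminus X$ and $M'=D\cup Y$. The score changes by $\lambda(D)\,(w(Y)-w(X))\ge0$.
- Otherwise, let $M'$ consist of an item attaining $w(Y)$. It scores $\lambda(C)\,w(Y)$, whereas $M$ scores at most $\lambda(C)\,w(X)$.

This move is feasible, because $C\cup M'\subseteq(B\setminus X)\cup Y$ and the latter set costs at most $c(B)$.

Now replay the run in the new scenario. Until an item of $Y$ is selected, every move avoiding $Y$ was also available in the old run, with the same score. So at each step before $M$, either some best move meets $Y$, and we make it, or the old move is still best, and we repeat it. If we reach $C$, then $M'$ scores at least as much as every move avoiding $Y$, so some best move meets $Y$. In either case, completing the run gives a winning budget that meets $Y$.

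Conversely, suppose that $w(Y)<w(X)$. Take the items of $X$ and one rival item $r$, with $\ell=c(r)=c(X)$. Since the rationals are dense, there are positive integers $s,t$ with
$$s\,w(Y)<t\,w(\{r\})<s\,w(X).$$
Let $s$ voters approve exactly $X$, and let $t$ others approve only $r$. The rival fits together with no other item, so the first move decides whether it is funded. By the right inequality it is not funded, and so $X$ wins by Observation 1. After the replacement, the left inequality makes $\{r\}$ the only winner. ∎

**Corollary 1.** *The rows of Table 1 for Discount, Splitting, and Merging Monotonicity hold.*

*Proof.* The nine rules have only five weights, listed below. The signs show whether the weight rises, stays equal, or falls under a discount, a split into at least two items, or a merge of at least two items. A split into one item, or a merge of one, changes no weight.

| Rules | $w(Z)$ | Discount | Splitting | Merging |
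|---|---|---|---|---|
| $\mathcal R^g_{\rm card},\ \mathcal R^m_{\rm cov},\ \mathcal R^g_{\rm cov},\ \mathcal R^p_{\rm cost}$ | $1$ | = | = | = |
| $\mathcal R^m_{\rm card}$ | $\lvert Z\rvert$ | = | ↑ | ↓ |
| $\mathcal R^p_{\rm card},\ \mathcal R^p_{\rm cov}$ | $1/\min_{z\in Z}c(z)$ | ↑ | ↑ | ↓ |
| $\mathcal R^m_{\rm cost}$ | $c(Z)$ | ↓ | = | = |
| $\mathcal R^g_{\rm cost}$ | $\max_{z\in Z}c(z)$ | ↓ | ↓ | ↑ |

By Proposition 4, an axiom fails exactly where the weight falls. ∎

This completes the proof of Theorem 1.

**Remark 2 (Fixed-order tie-breaking).** Order the items, and between two moves of equal score prefer the one containing the earliest item on which they differ. In a replacement, put the items of $Y$ where the earliest item of $X$ stood. Each rule now has one winner, and Theorem 1 still holds:

- Supersets win ties, so winners are maximal feasible sets. This gives Observation 1.
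- The counterexamples use only strict comparisons and Observation 1.
- In the replay argument, ties between moves avoiding $X\cup Y$ are resolved as before. The moves $M$ and $M'$ agree outside $X\cup Y$, and the new items precede every unchanged item that an item of $X$ preceded. Hence $M'$ wins every tie that $M$ won against a move avoiding $X\cup Y$.
- To compute the preferred optimum of a Max rule, scan the items in order and accept an item if, together with those already accepted, it extends to an optimum using later items. Each test runs the algorithm of Proposition 1 on the later items, starting from that set if it is feasible.

## 5 Outlook

The proof of Proposition 4 needs only identity (1), monotonicity of $f$ under inclusion, and positive weights. It therefore also applies to $f(Z)=\sum_{z\in Z}\varphi(c(z))$ for any positive function $\varphi$, with $\lambda(D)=|S|$. For example, the resulting Max rule satisfies Discount, Splitting, or Merging Monotonicity exactly when $\varphi$ is nonincreasing, subadditive, or superadditive, respectively. This is a result about a whole class of rules, of the kind asked for in [3]. It would be interesting to find a similar criterion for rules that keep a separate account for each voter, such as the Method of Equal Shares.
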